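# The Eaves Theorem for Functions of Order Two Characterizes Weakly Asymptotically Linear Convex Sets

Claude

*Autonomous unpublished manuscript*

Nghi [J. Convex Analysis 28 (2021) 1073–1086] extended Eaves' existence theorem to ratios of quadratic functions by means of $K$-weakly asymptotically linear ($K$-wal) sets. We ask which property of the objective makes this possible, and whether the $K$-wal assumption is the right one. Say that a function has order at most $d$ if it crosses each level at most $d$ times on each line. Let $S\subset\mathbb R^n$ be closed and convex, and let $K$ be a cone of recession directions. We prove that $S$ is $K$-wal if and only if the infimum over $S$ is attained by every continuous function of order at most two that has no descending ray and whose critical directions lie in $K$. For order three, the exact condition is that, in addition, $S+\mathbb Rh$ is a polyhedron for every nonzero $h\in K$. From order four on, only trivial cases remain. The same conditions decide whether unbounded solution sets must contain a ray. We apply the results to quadratic fractional programs.

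**Keywords:** Eaves Theorem, weakly asymptotically linear set, existence of solutions, solution ray, quadratic fractional program.

**2020 Mathematics Subject Classification:** 90C26, 90C32, 52A20.

## 1. Introduction

Consider the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in S,$$

where $S\subset\mathbb R^n$ is nonempty, closed and convex, and $f:S\to\mathbb R$ is continuous. Our model is the quadratic fractional programming (QFP) problem, in which

$$f(x)=\frac{\frac12x^TA_1x+a_1^Tx+\alpha_1}{\frac12x^TA_2x+a_2^Tx+\alpha_2}$$

and $S$ is the set

$$\mathcal F:=\{x: g_i(x):=\tfrac12x^TB_ix+b_i^Tx+\beta_i\le0,\ i=1,\dots,m\}.$$

All matrices are symmetric, the $B_i$ are positive semidefinite, and the denominator is positive on $\mathcal F$.

A quadratic function that is bounded below on a polyhedron attains its infimum there [8]. Eaves [6] showed that it is enough to test boundedness along rays. Kummer [12] proved attainment on sums of a compact set and a polyhedral cone, and Martínez-Legaz, Noll and Sosa [16] showed that the cone in such a sum has to be polyhedral. One convex quadratic constraint may be added to a polyhedron [15], and even one convex polynomial constraint [14]. Mixed integer versions are classified in [5]. Cubic objectives on polyhedra were treated by Andronov, Belousov and Shironin [1]; see also [4, 11, 18]. For non-polynomial objectives there are sufficient conditions in terms of unbounded sequences and their limiting directions [2, 3, 19].

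Asymptotically linear sets were used in [7] for quadratic objectives and in [13] for QFP problems with an affine denominator. Nghi [17] observed that asymptotic linearity is needed only along a cone $K$ of directions determined by the objective. This led him to $K$-wal sets, to an Eaves type theorem for QFP problems and, for concave denominators, to a theorem on solution rays.

It is striking that ratios behave here just as quadratic functions do. We therefore ask: *what property of the objective is responsible, and are the $K$-wal sets the exact domain on which this property suffices?*

The property is that $f$ crosses each level at most twice on each line, and the answer to the second question is yes. In fact we determine the exact domain for every crossing number $d\ge2$, every closed convex set $S$ and every cone $K\subset S^\infty$. The Eaves theorem holds for all continuous functions of order at most $d$ with critical cone in $K$ if and only if the following condition $(C_d)$ holds.

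- $(C_2)$: $S$ is $K$-wal.
- $(C_3)$: $S$ is $K$-wal, and $S+\mathbb Rh$ is a polyhedron for every $h\in K\setminus\{0\}$.
- $(C_d)$, $d\ge4$: $K=\{0\}$ or $\dim S\le1$.

The sufficiency part uses no algebraic structure, smoothness or convexity of $f$. It contains the existence theorems of [1, 6, 8] and [17, Theorem 4.1(a),(b)]. The necessity part concerns the whole class of continuous functions of order at most $d$, and the counterexamples that prove it are in general not polynomials. To our knowledge, neither part has appeared before.

Section 2 defines the order of a function. Section 3 describes wal directions and identifies them for $\mathcal F$. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 returns to QFP problems.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $s_+=\max\{s,0\}$. The relative interior and relative boundary are denoted by ri and rbd. Cones contain $0$ but need not be closed or convex. For a unit vector $h$, let $\pi_h$ be the orthogonal projection onto $h^\perp$.

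A sequence $\{x^k\}$ *escapes in direction* $h$ if $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to h$. For a closed set $X$, the asymptotic cone $X^\infty$ consists of $0$ and the positive multiples of the directions in which sequences of $X$ escape. For a nonempty closed convex set this is the recession cone [20, Theorem 8.2]. In particular (see [17, (1)]),

$$\mathcal F^\infty=\{v: B_iv=0,\ b_i^Tv\le0,\ i=1,\dots,m\}.\tag{1}$$

Let $\alpha\in[-\infty,\infty)$ be the infimum of $(P)$, let $G$ be its solution set, and put $S_\lambda:=\{x\in S:f(x)\le\lambda\}$. The *critical cone* of $f$ is

$$K(f):=\bigcap_{\lambda>\alpha}(S_\lambda)^\infty .$$

Clearly $G^\infty\subset K(f)$. If $G=\emptyset$, then every minimizing sequence has a subsequence that escapes in a direction belonging to $K(f)$.

**Definition 2.1.** Distinct points of $S$, listed in their order on a line, *alternate at level* $\lambda$ if exactly one of any two consecutive points belongs to $S_\lambda$. The function $f$ has *order at most* $d$ if no $d+2$ points alternate at any level.

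The term is borrowed from the classical order of a curve or surface [9]. Quasiconvex and quasiconcave functions have order at most two. The next lemma provides further examples.

**Lemma 2.2.** *Let $p(x,\lambda)$ be a polynomial of degree at most $d$ in $x$. Suppose that $f$ is continuous, and that $p(x,f(x))=0$ and $p(x,\cdot)\not\equiv0$ for every $x\in S$. Then $f$ has order at most $d$.*

*Proof.* Suppose that $d+2$ points alternate at level $\lambda$. For each $\mu$ slightly larger than $\lambda$, the equation $f=\mu$ has at least $d+1$ solutions on their line, so $p(\cdot,\mu)$ vanishes on that line. Hence $p(x,\cdot)\equiv0$ at each of the given points, a contradiction. □

Thus a ratio of polynomials of degree at most $d$ with positive denominator has order at most $d$. So does each ordered eigenvalue of a symmetric $d\times d$ matrix depending affinely on $x$. If $l$ is affine and $q$ is a possibly nonconvex quadratic function that is positive on $S$, then $l\pm\sqrt q$ and $l/\sqrt q$ have order at most two.

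A function of finite order has a limit in $[-\infty,\infty]$ along each ray in $S$, since otherwise arbitrarily many points would alternate.

**Definition 2.3.** A ray $x+\mathbb R_+h\subset S$, $h\ne0$, is *descending* if $\lim_{t\to\infty}f(x+th)<f(x)$. We denote by $\delta$ the infimum of these limits over all descending rays, with $\delta=+\infty$ if there are none.

We always have $\alpha\le\delta$. For a polynomial, a ray is descending exactly when the polynomial is unbounded below on it. For a quadratic function, the absence of descending rays is therefore Eaves' condition.

## 3. Weakly asymptotically linear directions

For convex sets, Definition 3.2 of [17] can be stated as follows.

**Definition 3.1.** A unit vector $h\in S^\infty$ is a *wal direction* of $S$ if, for every sequence $\{x^k\}\subset S$ escaping in direction $h$, there is $t>0$ such that $x^k-th\in S$ for all large $k$. Given a cone $K\subset S^\infty$, the set $S$ is *$K$-wal* if all unit vectors of $K$ are wal directions.

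This notion is closely related to the retractive directions of [3]. For a unit vector $h$ and $c>0$, put

$$V(h,c):=\{x: h^Tx\ge c(1+\|\pi_hx\|_1)\}.$$

This is a polyhedron that contains no line. A sequence escapes in direction $h$ if and only if it eventually lies in each $V(h,c)$. We shall also use the following covering property.

**(V)** *Let $X$ be closed, and let a number $c(h)>0$ be given for each unit vector $h\in X^\infty$. Then finitely many of the sets $V(h,c(h))$ cover $X$ up to a bounded set.*

Indeed, finitely many of the open sets $\{x:h^Tx>2c(h)\|\pi_hx\|_1\}$ cover the unit vectors of $X^\infty$. Being invariant under positive scaling, they also cover all points of $X$ of large norm. A point of large norm in such a set belongs to $V(h,c(h))$.

**Lemma 3.2.** *A unit vector $h\in S^\infty$ is a wal direction if and only if, for some $c>0$,*

$$S\cap V(h,c)=(S+\mathbb Rh)\cap V(h,c).\tag{2}$$

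*In this case $x-h\in S$ for all $x\in S\cap V(h,c+1)$, the set $S+\mathbb Rh$ is closed, and $(S+\mathbb Rh)^\infty=S^\infty+\mathbb Rh$.*

*Proof.* Assume (2). If $x\in S\cap V(h,c+1)$, then $x-h$ belongs to the right side of (2), and hence to $S$. So $h$ is a wal direction.

If (2) fails for every $c$, choose $y^k\in(S+\mathbb Rh)\cap V(h,k)$ outside $S$. The line $y^k+\mathbb Rh$ meets $S$ in a ray with endpoint $x^k=y^k+s_kh$, where $s_k>0$. Since $x^k\in V(h,k)$, these endpoints escape in direction $h$. But $x^k-th\notin S$ for all $t>0$, so $h$ is not a wal direction.

Finally, (2) shows that a point $u\in h^\perp$ belongs to $\pi_hS$ if and only if $u+c(1+\|u\|_1)h\in S$. Hence $\pi_hS$ and $S+\mathbb Rh$ are closed. Let $u\in\pi_hS$ and $v\in(\pi_hS)^\infty$. Applying the same equivalence to $u+sv$ and letting $s\to\infty$, we obtain $v+c\|v\|_1h\in S^\infty$. Thus $(S+\mathbb Rh)^\infty\subset S^\infty+\mathbb Rh$. The opposite inclusion is obvious. □

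Theorem 3.4 of [17] states that $\mathcal F$ is $K$-wal under the condition

$$(H)\qquad b_i^Th=0\quad\text{whenever } h\in K \text{ and } B_i\neq0.$$

Lemma 3.2 yields an exact test. For $h\in\mathcal F^\infty$, let

$$I(h):=\{i:b_i^Th=0\},\qquad D(h):=\{v: B_iv=0,\ b_i^Tv\le0\ \ \forall i\in I(h)\}.$$

**Theorem 3.3.** *Let $\mathcal F\ne\emptyset$. A unit vector $h\in\mathcal F^\infty$ is a wal direction of $\mathcal F$ if and only if*

$$(H^*)\qquad B_iv=0\quad\text{for all } v\in D(h)\text{ and all } i=1,\dots,m.$$

*Proof.* By (1), $g_i(x+th)=g_i(x)+t\,b_i^Th$. Therefore

$$\mathcal F+\mathbb Rh=\{x:g_i(x)\le0\ \ \forall i\in I(h)\},$$

and the recession cone of this set is $D(h)$. If $h$ is a wal direction, then $D(h)=\mathcal F^\infty+\mathbb Rh$ by Lemma 3.2, and $(H^*)$ follows from (1).

Conversely, assume $(H^*)$. For $u\in\mathcal F+\mathbb Rh$ and $i\in I(h)$, the inequality $g_i(u)\le 0$ gives $b_i^Tu\le-\beta_i$ and $\|B_iu\|^2=O(1+\|u\|)$. By Hoffman's error bound [10], the distance to the polyhedron $D(h)$ is at most a constant times the violation of its constraints. Hence $\operatorname{dist}(u,D(h))^2=O(1+\|u\|)$. By $(H^*)$, we get $g_i(u)=O(1+\|u\|)$ on $\mathcal F+\mathbb Rh$ for every $i$.

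Let $\{x^k\}\subset\mathcal F$ escape in direction $h$, and write $x^k=u^k+t_kh$ with $u^k=\pi_hx^k$. Then $t_k\to\infty$, $\|u^k\|=o(t_k)$, and

$$g_i(x^k-h)=g_i(u^k)+(t_k-1)\,b_i^Th .$$

This is nonpositive for $i\in I(h)$ and tends to $-\infty$ for the other indices. So $x^k-h\in\mathcal F$ for large $k$. □

For a given $h$, condition $(H^*)$ can be checked by linear programming.

**Example 3.4.** Let $\mathcal F=\{x\in\mathbb R^3:x_1^2\le x_2,\ x_1^2\le x_3\}$. Then $\mathcal F^\infty=\{0\}\times\mathbb R^2_+$, and $(H)$ holds only for $K=\{0\}$. For $h=(0,1,0)$ and $h=(0,0,1)$ we have $D(h)\subset\{v:v_1=0\}$, so both are wal directions. For every other unit vector of $\mathcal F^\infty$ we have $D(h)=\mathbb R^3$, and $(H^*)$ fails. The largest cone $K$ for which $\mathcal F$ is $K$-wal is thus a union of two rays. □

## 4. An Eaves type theorem for functions of finite order

The first main result shows that $(C_d)$ is sufficient.

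**Theorem 4.1.** *Let $S$ be nonempty, closed and convex, let $K\subset S^\infty$ be a cone, and suppose that $(C_d)$ holds for some $d\ge2$. Let $f:S\to\mathbb R$ be continuous, of order at most $d$, and such that $K(f)\subset K$. Then:*

(a) *If $G=\emptyset$, then $\alpha=\delta$. Consequently, $(P)$ has a solution if and only if $f(x^0)\le\delta$ for some $x^0\in S$. In particular, $(P)$ has a solution if no ray is descending.*

(b) *If $G$ is unbounded, then $G$ contains a ray.*

We need one lemma for order two and one for order three.

**Lemma 4.2.** *Let $f$ be continuous and of order at most two on $S$, and let $h\in(S_\lambda)^\infty$ be a unit vector. There are no $p\in S$ and $0<s<T$ such that*

$$p\notin S_\lambda,\qquad p+sh\in S_\lambda,\qquad p+Th\notin S_\lambda .$$

*Proof.* Otherwise, choose $\mu$ with $\lambda<\mu<\min\{f(p),f(p+Th)\}$. Let $\{x^k\}\subset S_\lambda$ escape in direction $h$, and put $h^k=(x^k-p)/\|x^k-p\|$, so that $h^k\to h$. For large $k$, the points

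$$p,\quad p+sh^k,\quad p+Th^k,\quad x^k$$

lie in this order on the segment $[p,x^k]\subset S$. By continuity they alternate at level $\mu$, a contradiction. □

The next proof uses induction over facets, as do the known proofs for cubic polynomials [1, 4, 11].

**Lemma 4.3.** *Let $S$ be a polyhedron containing no line, and let $f$ be continuous and of order at most three on $S$. Then every unbounded set $S_\lambda$ contains a ray. Moreover, $G=\emptyset$ implies $\alpha=\delta$.*

*Proof.* Both assertions are trivial when $\dim S=0$. Let $\dim S\ge1$ and assume that they hold for the facets of $S$, whose union is $\operatorname{rbd}S$.

Suppose that $X:=S_\lambda$ is unbounded and contains no ray. By the induction hypothesis, $X\cap\operatorname{rbd}S$ is bounded. Choose a sequence $\{x^k\}\subset X\cap\operatorname{ri}S$ that escapes in some direction $h$. We claim that

$$a\in X,\quad s>0,\quad a-sh\in\operatorname{ri}S\quad\Longrightarrow\quad a-sh\in X.\tag{3}$$

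Suppose not. Since $X$ contains no ray, $a+Th\notin X$ for some $T>0$. Put $h^k=(x^k-a)/\|x^k-a\|$. For large $k$, both $a-sh^k$ and $a+Th^k$ belong to $S\setminus X$.

For large $k$, the ray $x^k+\mathbb R_+h^k$ also contains a point $z^k\in S\setminus X$. This is clear if the ray lies in $S$. Otherwise it leaves $S$ at a point of $\operatorname{rbd}S$ whose distance from $a$ is at least $\|x^k-a\|$. That point is outside $X$ because $X\cap\operatorname{rbd}S$ is bounded. Now the five points

$$a-sh^k,\quad a,\quad a+Th^k,\quad x^k,\quad z^k$$

alternate at level $\lambda$. This contradiction proves (3).

As $S$ contains no line, the ray $x^k-\mathbb R_+h$ leaves $S$ at a point $y^k\in\operatorname{rbd}S$. By (3) and the closedness of $X$, we have $[y^k,x^k]\subset X$. Hence $\{y^k\}$ is bounded, and $y+\mathbb R_+h\subset X$ for any of its cluster points $y$. This contradiction proves the first assertion.

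Next suppose that $G=\emptyset$ and $\alpha<\delta$. On each facet, the infimum of $f$ is either attained or at least $\delta$. In both cases it exceeds $\alpha$. We can therefore choose $\lambda\in(\alpha,\delta)$ such that $f>\lambda$ on $\operatorname{rbd}S$. The set $S_\lambda$ is unbounded because $G=\emptyset$, so it contains a ray. Extend this ray backwards until it meets $\operatorname{rbd}S$. Along the extended ray, $f$ starts above $\lambda$ and has a limit at most $\lambda$. Hence $\delta\le\lambda$, a contradiction. □

*Proof of Theorem 4.1.* In (a) it suffices to prove the first sentence, since $\alpha\le\delta$ always holds.

*The case $d=2$, part* (a). We use the least norm truncation argument, as in [17]. Suppose that $G=\emptyset$ and $\alpha<\delta$. For large $k$, let $x^k$ be a minimizer of $f$ on $\{x\in S:\|x\|\le k\}$ that has least norm. Then $f(x^k)\to\alpha$, and a subsequence escapes in a direction $h\in K(f)$. By Lemma 3.2, a sufficiently late term $y$ of this subsequence satisfies

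$$y-h\in S,\qquad \|y-h\|<\|y\|,\qquad \lambda:=f(y)\in(\alpha,\delta).$$

Put $p=y-h$. The choice of $y$ gives $f(p)>\lambda$. The limit of $f$ along $p+\mathbb R_+h$ is at least $\min\{f(p),\delta\}>\lambda$, so $f(p+Th)>\lambda$ for some $T>1$. Since $h\in(S_\lambda)^\infty$, this contradicts Lemma 4.2.

*The case $d=2$, part* (b). Suppose that $G=S_\alpha$ is unbounded and contains no ray. Then Lemma 4.2 gives

$$x\in G,\quad h\in G^\infty,\quad t\ge0,\quad x-th\in S\quad\Longrightarrow\quad x-th\in G.\tag{4}$$

By Lemma 3.2 and (V), there are $R>0$ and unit vectors $h_1,\dots,h_N\in G^\infty$ with the following property: for each $x\in G$ with $\|x\|>R$, some $i$ satisfies $x-h_i\in S$ and $h_i^Tx\ge1$. For this $i$ we have $x-h_i\in G$ and $\|x-h_i\|^2\le\|x\|^2-1$. After finitely many such steps, every $x\in G$ takes the form

$$x=y+\sum_{i=1}^N t_ih_i,\qquad y\in G,\quad \|y\|\le R,\quad t_i\ge0 .$$

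All points $y+\sum_i s_ih_i$ with $s_i\ge0$ lie in $S$. Lowering the coefficients one at a time and using (4), we obtain $[y,y+t_ih_i]\subset G$ for each $i$.

Now let $\|x\|\to\infty$ in $G$. Along a subsequence, $y$ converges to some $\bar y$ and one fixed coefficient $t_i$ tends to infinity. Then $\bar y+\mathbb R_+h_i\subset G$, a contradiction.

*The case $d=3$.* If $G=\emptyset$, take a minimizing sequence that escapes in a direction $h\in K(f)$. By $(C_3)$ and (2), for a suitable $c$ the set $Q=S\cap V(h,c)$ is a polyhedron containing no line. It contains a tail of the sequence, so the infimum of $f$ on $Q$ equals $\alpha$ and is not attained. Lemma 4.3, applied to $Q$, gives $\delta\le\alpha$. For (b), apply the same argument to an escaping sequence in $G$. Then $G\cap Q$ is unbounded, and it contains a ray by Lemma 4.3.

*The case $d\ge4$.* If $K=\{0\}$, then $G$ is nonempty and bounded. Let $\dim S\le1$. If $G=\emptyset$, then $f$ tends to $\alpha$ along a ray, and this ray is descending. If $G$ were unbounded without containing a ray, then arbitrarily many points would alternate at level $\alpha$. □

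**Remark 4.4.** Every polyhedron satisfies $(C_3)$ with $K=S^\infty$ (see Corollary 5.3), and a polynomial that is bounded below has no descending ray. So Theorem 4.1 contains the existence theorems of [1, 6, 8]. By Lemma 2.2, on a polyhedron it applies equally to ratios of cubics with positive denominator and to the middle eigenvalue of an affine family of symmetric $3\times3$ matrices.

A single cubic polynomial already shows that orders two and three need different assumptions.

**Example 4.5.** The set $\mathcal F=\{x\in\mathbb R^3:x_1^2+x_2^2\le2x_2,\ x_3\ge0\}$ satisfies $(H)$ with $K=\mathcal F^\infty$. Let $f(x)=x_2x_3^2-2x_1x_3+2$. At feasible points with $x_2=0$ we have $f=2$. At the other feasible points,

$$f(x)=x_2\Big(x_3-\frac{x_1}{x_2}\Big)^2+2-\frac{x_1^2}{x_2}\ \ge\ x_2>0 .$$

The first inequality is an equality when $x_1=\sqrt{2x_2-x_2^2}$ and $x_3=x_1/x_2$. So the infimum is $0$, and it is not attained. □

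## 5. The converse theorem

The second main result shows that the conditions $(C_d)$ cannot be weakened for any $S$ or any $K$.

**Theorem 5.1.** *Let $S$ be nonempty, closed and convex, let $K\subset S^\infty$ be a cone, and let $d\ge2$. Denote by $\mathcal O_d(K)$ the class of continuous functions $f:S\to\mathbb R$ of order at most $d$ with $K(f)\subset K$. The following statements are equivalent:*

(i) *$(C_d)$ holds;*

(ii) *every $f\in\mathcal O_d(K)$ without descending rays attains its infimum;*

(iii) *for every $f\in\mathcal O_d(K)$, the solution set is bounded or contains a ray.*

*In particular, for $d=2$, each of* (ii) *and* (iii) *holds if and only if $S$ is $K$-wal.*

The counterexamples vanish outside a sequence of small wells at the boundary of $S$. We make the wells so thin that a line arriving from an earlier well leaves $S$ before it leaves the later one. This keeps the order low.

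**Lemma 5.2.** *Let $\{x^k\}\subset S$ escape in direction $h$, and let $\nu^k\to\nu$ be unit vectors. Suppose that, for every $k$, the point $x^k$ minimizes $\langle\nu^k,\cdot\rangle$ over $S$ but does not minimize $\langle\nu,\cdot\rangle$ over $S$. Then* (ii) *and* (iii) *fail for $d=3$ and $K=\mathbb R_+h$. If moreover $\langle\nu^k,h\rangle>0$ for all $k$, then they also fail for $d=2$.*

*Proof. Step 1: choice of the wells.* Put $\ell_k(x)=\langle\nu^k,x-x^k\rangle$, which is nonnegative on $S$. Choose $r_k\in(0,1]$ so that the compact set

$$U_k:=\{x\in S:\|x-x^k\|\le r_k\}$$

contains no minimizer of $\langle\nu,\cdot\rangle$ over $S$.

For fixed $j$, we have $\ell_k>0$ on $U_j$ for all large $k$. Otherwise $U_j$ would contain minimizers of $\langle\nu^k,\cdot\rangle$ for infinitely many $k$, and a cluster point of these would minimize $\langle\nu,\cdot\rangle$. Passing to a subsequence, we may assume that $\ell_k>0$ on $U_j$ whenever $j<k$, and that

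$$h^Tx^{k+1}\ge h^Tx^k+3\quad\text{for all }k.\tag{5}$$

After multiplying each $\ell_k$ by a large constant, we have, for all $j<k$,

$$\ell_k(z)\ge2+\|z-x^k\|/r_k\qquad\forall z\in U_j.\tag{6}$$

Under the additional assumption, (6) can be arranged for all $j\ne k$. Indeed, before rescaling, for fixed $k$ the ratio $\ell_k(z)/(1+\|z\|)$ tends to $\langle\nu^k,h\rangle>0$ as $j\to\infty$, uniformly in $z\in U_j$. So the subsequence can be chosen to satisfy $\ell_k>0$ on $U_j$ for $j>k$ as well. The ratio then has a positive lower bound on $\bigcup_{j\ne k}U_j$, and rescaling gives (6).

Define concave functions and convex sets by

$$\varphi_k(x):=1-\ell_k(x)-\|x-x^k\|/r_k,\qquad X_k:=\{x\in S:\varphi_k(x)>0\}\subset U_k .$$

For weights $\gamma_k\in(0,1]$ with $\gamma_k\to1$, put

$$f:=-\sum_k\gamma_k(\varphi_k)_+ .\tag{7}$$

By (5), the wells $X_k$ are disjoint and form a locally finite family. Hence $f$ is continuous, $-1\le f\le0$, and $f(x^k)=-\gamma_k$. For $-1<\lambda<0$, the set $S_\lambda$ contains a tail of $\{x^k\}$ and lies in $\bigcup_kU_k$. Thus $\alpha=-1$ and $K(f)=\mathbb R_+h$.

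*Step 2: the order of $f$.* Let $J$ be the intersection of a line with $S$. Only levels $\lambda<0$ matter. If $J$ meets at most one well, then $J\cap S_\lambda$ is an interval, and no four points of $J$ alternate.

Suppose that $J$ contains points $z\in X_j$ and $y\in X_k$, where (6) holds for the pair $j,k$. Since $\ell_k(y)<1$ and $\|y-x^k\|<r_k$,

$$\ell_k(z)-\ell_k(y)>1+\|z-x^k\|/r_k>\|y-z\|/r_k .$$

For every $w$ on the line and every $s>0$, it follows that

$$\varphi_k(w+s(y-z))-\varphi_k(w)\ge s\big(\ell_k(z)-\ell_k(y)-\|y-z\|/r_k\big)>0.\tag{8}$$

Now let $J$ meet at least two wells, and let $j<k$ be the two smallest indices involved. Orient $J$ from $X_j$ to $X_k$. By (8), $\varphi_k$ increases along $J$, so $J\cap X_k$ is a final segment of $J$. By (5), a point of $J$ in a well of larger index would lie in this final segment. This is impossible, so $J$ meets exactly two wells.

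It follows that $J\cap S_\lambda$ is the union of an interval and a final segment of $J$, either of which may be empty. Hence no five points of $J$ alternate, and $f$ has order at most three.

Under the additional assumption, (8) also applies with $j$ and $k$ exchanged, so $\varphi_j$ decreases along $J$. Then $J\cap S_\lambda$ is the union of an initial and a final segment. No four points alternate, and $f$ has order at most two.

*Step 3: conclusion.* A ray meets at most two wells, and the wells are bounded. So $f$ vanishes eventually along each ray. Since $f\le0$, no ray is descending. For $\gamma_k=1-2^{-k}$ the infimum is not attained. For $\gamma_k=1$ the solution set is $\{x^k:k\ge1\}$, which is unbounded and contains no ray. □

*Proof of Theorem 5.1.* By Theorem 4.1, (i) implies (ii) and (iii). Suppose that (i) fails. We show that (ii) and (iii) both fail. All normal vectors below are taken parallel to the affine hull of $S$, which is also the affine hull of $S+\mathbb Rh$ for $h\in S^\infty$.

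*Case 1: $d\in\{2,3\}$, and some unit vector $h\in K$ is not a wal direction.* By Lemma 3.2, there are points $y^k\in(S+\mathbb Rh)\cap V(h,k+1)$ outside $S$. After a small perturbation we may assume that

$$y^k\in\operatorname{ri}(S+\mathbb Rh)\cap V(h,k),\qquad y^k\notin S.$$

Let $x^k$ be the first point of $S$ on the ray $y^k+\mathbb R_+h$. Then $\{x^k\}$ escapes in direction $h$, and $x^k\in\operatorname{rbd}S\cap\operatorname{ri}(S+\mathbb Rh)$. Choose a unit vector $\nu^k$ such that $x^k$ minimizes $\langle\nu^k,\cdot\rangle$ over $S$. We may assume that $\nu^k\to\nu$.

Since $x^k\in\operatorname{ri}(S+\mathbb Rh)$, a linear function that vanishes at $h$ and is nonconstant on $S$ cannot attain its minimum over $S$ at $x^k$. Because $h\in S^\infty$, it follows that $\langle\nu^k,h\rangle>0$.

Fix $x\in S$. Dividing $\langle\nu^k,x^k\rangle\le\langle\nu^k,x\rangle$ by $\|x^k\|$ and passing to the limit gives $\langle\nu,h\rangle\le0$. So $\langle\nu,h\rangle=0$, and by the preceding observation no $x^k$ minimizes $\langle\nu,\cdot\rangle$. Lemma 5.2 now gives counterexamples of order at most two.

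*Case 2: $d=3$, $S$ is $K$-wal, and $S+\mathbb Rh$ is not a polyhedron for some unit vector $h\in K$.* The set $S+\mathbb Rh$ is closed by Lemma 3.2. Within its affine hull, a closed convex set is the intersection of its tangent half-spaces, that is, of the supporting half-spaces at those points where the supporting hyperplane is unique [20, Theorem 18.8]. Here there must be infinitely many of them.

We can thus choose points $u^k\in S+\mathbb Rh$ with unique and pairwise distinct inner unit normals $\nu^k$. Passing to a subsequence, we have $\nu^k\to\nu$ and $\nu^k\ne\nu$ for all $k$. All these vectors are orthogonal to $h$.

Choose $t_k$ so large that $x^k:=u^k+t_kh\in S\cap V(h,k)$. Then $\{x^k\}$ escapes in direction $h$, and $x^k$ minimizes $\langle\nu^k,\cdot\rangle$ over $S$. By uniqueness of the normal at $u^k$, it does not minimize $\langle\nu,\cdot\rangle$. So Lemma 5.2 applies.

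*Case 3: $d\ge4$, $\dim S\ge2$, and $K$ contains a unit vector $h$.* The set $\pi_hS$ contains a nondegenerate segment. Choose points $u^k$ on it and radii $r_k\in(0,1]$ so that the closed balls with centers $u^k$ and radii $r_k$ are pairwise disjoint.

Choose $t_k$ inductively so that $x^k:=u^k+t_kh\in S$, condition (5) holds, and no line meets three of the closed balls with centers $x^k$ and radii $r_k$. To see that this is possible, consider the lines meeting two of the balls already chosen. Their unit directions form a compact set that does not contain $\pm h$. So these lines meet the cylinder $\{x:\|\pi_hx-u^k\|\le r_k\}$ only within a bounded set, and every large $t_k$ works.

Define $f$ by (7) with $\ell_k=0$. On each line, each sublevel set is a union of at most two intervals, so $f$ has order at most four. The identity $K(f)=\mathbb R_+h$ and Step 3 of Lemma 5.2 hold unchanged. □

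For $K=S^\infty$ the conditions take a familiar form.

**Corollary 5.3.** *Let $S$ be nonempty, closed and convex, and let $K=S^\infty$.*

(a) *$(C_2)$ holds if and only if $S$ is the sum of a compact convex set and a polyhedral cone.*

(b) *$(C_3)$ holds if and only if $S$ contains a polyhedron $Q$ such that $S\setminus Q$ is bounded.*

*Proof.* (a) Let $S=C+D$, with $C$ compact and $D=\{v:w_j^Tv\le0,\ j=1,\dots,r\}$. Suppose that $x^k=y^k+v^k$ escapes in direction $h$, where $y^k\in C$ and $v^k\in D$. Then $\{v^k\}$ escapes in the same direction. For each $j$, either $w_j^Th=0$ or $w_j^Tv^k\to-\infty$. Hence $v^k-h\in D$, and so $x^k-h\in S$, for large $k$.

Conversely, assume $(C_2)$. Let $L$ be the lineality space of $S$, and put $S_0=S\cap L^\perp$. If extreme points $e^k$ of $S_0$ escaped in a direction $h$, then $e^k\pm h\in S_0$ for large $k$, which is impossible. So the closed convex hull $C$ of the extreme points is compact, and $S=C+S^\infty$ by [20, Theorem 18.5]. By Theorem 4.1, every quadratic function that is bounded below on $S$ attains its infimum. A sum of a compact set and a closed convex cone has this property only if the cone is polyhedral [16, Theorem 2 of the arXiv version].

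(b) Assume $(C_3)$. By (2) and (V), finitely many polyhedra contained in $S$ cover $S$ up to a bounded set. The closed convex hull $Q$ of their union is a polyhedron [20, Theorem 19.6] with the required properties.

Conversely, let $Q$ be given. Every escaping sequence of $S$ eventually lies in $Q$, so $(C_2)$ follows from (a) applied to $Q$. Every ray in $S$ also eventually lies in $Q$. Hence $S+\mathbb Rh=Q+\mathbb Rh$ is a polyhedron for each nonzero $h\in S^\infty$. □

**Remark 5.4.** By (2), a wal direction allows retraction by any fixed length. So three classes of closed convex sets coincide: the $S^\infty$-wal sets of [17], the asymptotically linear sets used in [2, 7, 13], and Kummer's sets [12]. For convex sets, the added generality in [17] lies entirely in allowing $K\ne S^\infty$.

## 6. Application to QFP problems

For the QFP problem, put

$$N:=\{h\in\mathcal F^\infty: h^T(A_1-f(x)A_2)h\le0\ \ \forall x\in\mathcal F\}.$$

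**Corollary 6.1.** *Let $\mathcal F\neq\emptyset$, let the denominator be positive on $\mathcal F$, and suppose that every unit vector of $N$ satisfies $(H^*)$. Then:*

(i) *the QFP problem has a solution if and only if there is $x^0\in\mathcal F$ such that no descending ray has a limit below $f(x^0)$;*

(ii) *its solution set is unbounded if and only if it contains a ray.*

*Proof.* The objective has order at most two by Lemma 2.2, and $\mathcal F$ is $N$-wal by Theorem 3.3. Let $h\in K(f)$ be a unit vector and let $\lambda>\alpha$. Take a sequence with $f(x^k)\le\lambda$ that escapes in direction $h$. Clearing the denominator and dividing by $\|x^k\|^2$ gives, in the limit, $h^T(A_1-\lambda A_2)h\le0$. By continuity this holds for all real $\lambda\ge\alpha$. Hence $K(f)\subset N$, and Theorem 4.1 applies. □

**Remark 6.2.** Corollary 6.1 contains parts (a) and (b) of [17, Theorem 4.1]. The hypotheses of either part imply $(H)$, and hence $(H^*)$, on $N$. They also imply that $\nabla f(x)^Th\ge0$ whenever $x\in\mathcal F$, $h\in\mathcal F^\infty$ and $h^T(A_1-f(x)A_2)h\le0$.

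This last property excludes descending rays. Indeed, by the mean value theorem, a descending ray with direction $h$ contains a point $x$ at which $\nabla f(x)^Th<0$ and $f(x)$ exceeds the limit. Then $f(x+th)<f(x)$ for large $t$, which gives $h^T(A_1-f(x)A_2)h\le0$, a contradiction.

Part (ii) extends the solution ray statement of [17, Theorem 5.1] to denominators that need not be concave.

## 7. Conclusions

The Eaves theorem for QFP problems rests on the fact that the objective crosses each level at most twice on each line. For continuous functions with this property, the $K$-wal condition on a closed convex set is both sufficient and necessary (Theorems 4.1 and 5.1). One more crossing requires in addition that $S+\mathbb Rh$ be a polyhedron for each nonzero $h\in K$, and two more leave only trivial cases. The same conditions govern the existence of solution rays. For convex quadratic constraints, the wal directions are given exactly by $(H^*)$ (Theorem 3.3).
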